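# The Limits of Jacobian Volume Maximization: Diverse Influence Can Select Any Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Fu proposed Jacobian volume maximization (J-VolMax) to recover the $d$ latent components of a nonlinear mixture with sufficiently diverse influence (SDI). Their main guarantee concerns exact maximizers over unrestricted autoencoders. We determine how far it extends.

First, a maximizer exists if and only if each SDI weight depends only on its own latent coordinate. This is automatic with at most $2d+1$ features and can fail with $2d+2$. Second, for such weights and a positive SDI margin, the worst error of an $\varepsilon$-optimal, $L$-Lipschitz encoder is $\Theta(\varepsilon L/\log L)$.

Our main result is that no approximate guarantee holds for general weights. For every measurable map $H$, we construct a smooth, noiseless SDI mixture on which **all** accurate solutions with a large Lipschitz budget are close to $H$. With $O(d)$ features, every learned coordinate can have nearly zero rank correlation with every true one. The failure persists for all power means of the Jacobian volume from the harmonic mean upward.

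## 1 Introduction

In nonlinear mixture identification, one observes
$$x=f(s),\qquad s\in\mathbb R^d,\quad x\in\mathbb R^m,$$
where the embedding $f$ is unknown. The aim is to recover $s$ up to a permutation and invertible maps of single coordinates. Independence of the coordinates is not enough [1], so one needs side information or structure in $f$.

Nguyen and Fu [2] introduced a geometric structure, SDI. It requires the gradients $\nabla f_i(s)$ to spread widely in a weighted $\ell_1$ ball whose weights $w(s)$ may vary with $s$. Their criterion maximizes the expected log-volume of the decoder's Jacobian under an $\ell_1$ bound on its rows. Theorem 3.2 of [2] states that every maximizer recovers $s$.

**Open Question.** Training returns an approximate maximizer from a restricted class. Do these solutions approach the true components as the class grows and the optimization error shrinks? How accurate must the optimization be?

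**Contributions.** Call the weights *separable* if each $w_j$ depends only on $s_j$. Theorem 1 shows that J-VolMax has a maximizer exactly in this case. Theorem 2 gives matching upper and lower bounds on the error of approximate solutions for separable weights. Theorem 3 shows that general weights can force the solutions toward any prescribed representation. All three results assume unlimited noiseless data and SDI at every point.

**Notation.** See Appendix A.1. In particular, $|\cdot|$ is the sup norm, $\|\cdot\|$ is the largest row $\ell_1$ norm, and $\mathcal P$ is the set of signed permutation matrices.

## 2 Background

**Model.** Throughout, $d\ge2$, $\mathcal S=[0,1]^d$, and $f:\mathcal S\to\mathbb R^m$ is a smooth embedding. The density $p$ of $s$ is bounded above and away from zero on $\mathcal S$.

**Diverse Influence.** For positive weights, put
$$W=\operatorname{diag}(w),\qquad Z=Df\,W^{-1},\qquad N(v)=\max_i z_i\cdot v,$$
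where the $z_i$ are the rows of $Z$. In terms of the support function $N$, Assumption 3.1 of [2] reads as follows.

> **Assumption (SDI).** At every $s\in\mathcal S$ there are weights such that:
>
> (S1) $|v|_2/\sqrt d\le N(v)\le|v|$ for all $v$.
>
> (S2) The first inequality is an equality only at multiples of vectors in $\{\pm1\}^d$.

We say that SDI has *margin* $\kappa>0$ if, for all $s$ and $v$,
$$N(v)\ge |v|_2/\sqrt d+\kappa\operatorname{osc}(v),\qquad \operatorname{osc}(v)=\max_j|v_j|-\min_j|v_j|.$$
This is a quantitative form of (S2).

**The Criterion.** A $C^1$ autoencoder with encoder $g$ and exact reconstruction corresponds to a $C^1$ embedding $h=g\circ f:\mathcal S\to\mathbb R^d$. Its decoder has Jacobian
$$J=Df\,(Dh)^{-1}=ZF_h^{-1},\qquad F_h:=Dh\,W^{-1}.$$
Call $h$ *feasible* if $\|J\|\le1$ everywhere. A different radius only rescales $h$. By (S1), the bound $\|F_h^{-1}\|\le1$ implies feasibility. J-VolMax maximizes $\mathbb E\log\det(J^\top J)$ over feasible $h$.

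## 3 Main Results: The Limits of J-VolMax

### 3.1 Criteria and Approximate Solutions

We treat a family of objectives at once. For $\alpha\le1$, let $\Phi(t)=(t^\alpha-1)/\alpha$, with $\Phi=\log$ when $\alpha=0$. Set
$$V(h)=-\mathbb E\,\Phi\big(\det(J^\top J)^{-1/2}\big),\qquad \omega(L)=\Phi(L)/L.$$
Maximizing $V$ maximizes the power mean of order $-\alpha$ of the Jacobian volume. **J-VolMax is the case $\alpha=0$, where $\omega(L)=\log L/L$.**

Let $\nu=\det(Z^\top Z)^{1/2}$, which lies in $[d^{-d/2},m^{d/2}]$ by (S1). With $\overline V=-\mathbb E\,\Phi(1/\nu)$, we have
$$\Delta(h):=\overline V-V(h)=\mathbb E\big[\nu^{-\alpha}\,\Phi(|\det F_h|)\big].\tag{1}$$
For feasible $h$ the integrand is nonnegative (Lemma A.1).

Let $\mathcal H_L$ consist of the feasible $h$ whose encoder is $L$-Lipschitz, meaning that $|h(s)-h(s')|\le L|f(s)-f(s')|$. For large $L$, this class contains a rescaling of the true encoder.

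A *solution sequence* is a sequence $h_n\in\mathcal H_{L_n}$ with $L_n\to\infty$ and
$$V(h_n)\ge\sup_{\mathcal H_{L_n}}V-o(\omega(L_n)).$$
Such sequences always exist. Exact maximizers in $\mathcal H_{L_n}$ qualify whenever they exist.

### 3.2 Existence and Stability

> **Theorem 1 (Existence).** Assume SDI and $\alpha<1$.
>
> (a) The supremum of $V$ over feasible maps is $\overline V$. Moreover, for every smooth orientation-preserving embedding $H:\mathcal S\to\mathbb R^d$, some maximizing sequence converges uniformly to a positive multiple of $H$.
>
> (b) The supremum is attained if and only if the weights are separable. The maximizers are then the maps $Q\rho+b$, where $Q\in\mathcal P$, $b\in\mathbb R^d$ and $\rho_j(s)=\int_0^{s_j}w_j$.
>
> (c) The weights are separable whenever $m\le2d+1$. For $m=2d+2$, there is a quadratic SDI mixture with no maximizer.

The proof in [2, Lemma B.2] uses a coordinatewise map whose Jacobian is a constant multiple of $W(s)^{-1}$. Such a map exists only for separable weights. Theorem 1 closes this gap in our setting: the identifiability statement of [2] is true, but it is vacuous for all other weights.

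Part (a) also shows that a nearly optimal value alone says nothing about the representation. A Lipschitz bound restores control. Define
$$\operatorname{Err}(h)=\inf\mathbb E\,|h(s)-\Pi R(s)|,$$
where the infimum is over permutation matrices $\Pi$ and measurable coordinatewise maps $R$.

> **Theorem 2 (Sharp stability).** Let $\alpha\le1$. Assume SDI with separable weights and a positive margin. There are $c,C,L_0>0$, depending only on $f,p,\alpha$, such that for all $L\ge L_0$ and $0<\varepsilon\le1$,
> $$\frac{c\,\varepsilon}{\omega(L)}\ \le\ \sup\{\operatorname{Err}(h):h\in\mathcal H_L,\ \Delta(h)\le\varepsilon\}\ \le\ \frac{C\,\varepsilon}{\omega(L)}.$$
> The upper bound also holds for $\min_{Q\in\mathcal P,\,b}\mathbb E|h-Q\rho-b|$.

Thus the tolerance $o(\omega(L))$ in a solution sequence is exactly what is needed to guarantee recovery for separable weights. The lower bound holds for every such mixture, however many features it has. Within this family, only the harmonic mean ($\alpha=1$) is stable uniformly in $L$.

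### 3.3 Every Representation Can Be Selected

> **Theorem 3 (Universality).** For each $d\ge2$ there is $m=2^{O(d)}$ with the following property. Fix $\alpha\le1$, a density $p$, a measurable map $H:\mathcal S\to\mathbb R^d$, and $\delta>0$.
>
> There is a smooth embedding $f:\mathcal S\to\mathbb R^m$, satisfying SDI with margin $1/(4d)$, such that **every** solution sequence obeys
> $$\mathbb P\big(|h_n(s)-Q_nH(s)-b_n|>\delta\big)\le\delta$$
> for all large $n$ and suitable $Q_n\in\mathcal P$, $b_n\in\mathbb R^d$.

The mixture is fixed before the Lipschitz budget grows. Neither a larger budget nor more accurate optimization removes the error.

Complete failure needs only linearly many features. Recall that the Kendall correlation of $(X,Y)$ is $\mathbb E[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y')]$, where $(X',Y')$ is an independent copy. A correctly recovered coordinate has Kendall correlation $\pm1$ with its source.

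> **Corollary 4 (Chance-level recovery).** Let $p$ be uniform, $\alpha\le1$ and $\delta>0$. There is a smooth SDI mixture with margin $1/(4d)$ and at most $m_0d$ features, where $m_0$ is an absolute constant, with the following property. Along every solution sequence, all $d^2$ Kendall correlations between learned and true coordinates eventually lie in $[-\delta,\delta]$.

The proof of Theorem 3 has three steps.

1. We approximate $H$ by a diffeomorphism whose Jacobian is diagonal on a *connected* set $\Omega$ of large probability. The displacement between distant regions is built up along zigzag corridors.
2. We choose weights that make this map pointwise optimal on $\Omega$ and arbitrarily cheap elsewhere. We then realize these weights by an SDI mixture.
3. Geometric rigidity on $\Omega$ forces every competitive encoder to follow the same map.

Appendices B–D contain the proofs.

**Discussion.** The SDI model itself remains identifiable. If two SDI decoders parametrize the same manifold, Lemma A.1(b) shows that the Jacobian of their transition map is a scaled permutation. What fails is the criterion, which imposes one fixed $\ell_1$ ball at all points.

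## 4 Related Works

**Volume Criteria.** The pointwise determinant inequality, Lemma A.1(a), is due to Tatli and Erdogan [3]. Its use for Jacobians is due to [2]. The finite-point result [2, Theorem 3.3] assumes that the learned volume is already optimal at every point of certain neighborhoods. It therefore does not address the question studied here.

**Robust Identifiability.** Buchholz and Schölkopf [4] used geometric rigidity [5] to prove approximate identifiability of nearly isometric mixtures, and we adopt that idea. Nelson et al. [6] prove near-identifiability for nearly isometric decoders. These works bound the error by a distortion measure. We bound it by the volume deficit, with a matching lower bound, and we also use rigidity to force an incorrect answer. The difference between local and global disentanglement, which our corridors exploit, is discussed in [7].

**Prescribed Gradients.** A gradient can be prescribed outside a small set [8], even for diffeomorphisms [9]. Approximating a deformation by finely separated pieces is the idea behind structured deformations [10]. Lemma B.2 is in this spirit, but it must also preserve feasibility and control the cost on the exceptional set. Its building block is the standard lamination construction [11].

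## 5 Explicit Examples

**A Mixture with No Maximizer.** Take the features
$$s_1+s_2^2/8,\qquad s_1-s_2^2/8,\qquad s_2,\ \dots,\ s_d$$
and their negatives, so that $m=2d+2$. Put $a=1-s_2/4$ and $w=(1/a,1,\dots,1)$. Then
$$N(v)=\max\{a|v_1|+(1-a)|v_2|,\ |v_2|,\dots,|v_d|\}.$$
The set $\{N\le1\}$ is the product of $\operatorname{conv}\{(\pm1,\pm1),(\pm1/a,0)\}$ and $[-1,1]^{d-2}$. It contains the cube $[-1,1]^d$. Since $a^{-2}\le16/9<2$, it lies in the Euclidean ball of radius $\sqrt d$ and meets the sphere only at sign vectors. So SDI holds, while $w_1$ depends on $s_2$.

**A Cheap Entangled Encoder.** Let $f(s)=(s,-s)$ and let $p$ be uniform. For any smooth nondecreasing $\varphi$, the map $h(s)=s+\varphi(s_1+s_2)e_1$ is feasible. Suppose $\varphi$ rises by $a$ over an interval of length $\ell$ and is constant on either side. By Jensen's inequality, J-VolMax has $\Delta(h)\le\ell\log(1+a/\ell)$. For every height $a$, this tends to zero with $\ell$.

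## 6 Conclusion

For separable weights with a margin, J-VolMax is stable, and its error is governed by $\varepsilon L/\log L$. Under SDI alone, its exact guarantee has no approximate counterpart, because accurate solutions can be forced toward any representation.

**Limitations and Future Works.** We study population objectives with hard constraints, and do not model the implicit bias of gradient training. The mixtures in Theorem 3 may have large higher derivatives, and the budget at which failure begins depends on the mixture. Bounds in terms of higher smoothness, and criteria that learn the weights, remain to be studied.

## References

[1] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

[2] H.-S. Nguyen and X. Fu. Diverse influence component analysis: A geometric approach to nonlinear mixture identifiability. arXiv:2510.17040, 2025.

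[3] G. Tatli and A. T. Erdogan. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Trans. Signal Process.*, 2021.

[4] S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.

[5] G. Friesecke, R. D. James and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 2002.

[6] W. Nelson, M. Fumero, T. Karaletsos and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

[7] S. Lachapelle, D. Mahajan, I. Mitliagkas and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

[8] G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.*, 1991.

[9] P. Goldstein, Z. Grochulska and P. Hajłasz. Constructing diffeomorphisms and homeomorphisms with prescribed derivative. arXiv:2312.13078, 2023.

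[10] G. Del Piero and D. R. Owen. Structured deformations of continua. *Arch. Rational Mech. Anal.*, 1993.

[11] S. Müller. Variational models for microstructure and phase transitions. *Lecture Notes in Math.* 1713, 1999.

## Appendix A: Preliminaries

### A.1 Notation

The norms $|\cdot|$, $|\cdot|_1$ and $|\cdot|_2$ are the $\ell_\infty$, $\ell_1$ and Euclidean norms. The matrix norm $\|\cdot\|$ is induced by $|\cdot|$. Distances between matrices use the Frobenius norm $|\cdot|_F$.

We write $GL^+$ for the matrices with positive determinant, $\mathcal P^+=\mathcal P\cap GL^+$, and $\mathcal D$ for the positive diagonal matrices. Lebesgue measure is $\operatorname{vol}$. Constants $c,C$ may change from line to line.

The function $\Phi$ is increasing and concave, with $\Phi(1)=0$ and $\Phi(t)\le t-1$.

### A.2 Pointwise Geometry and Rigidity

> **Lemma A.1.** Suppose $Z$ satisfies (S1) and $\|ZF^{-1}\|\le1$.
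>
> (a) We have $|\det F|\ge1$. Under (S2), equality holds exactly when $F\in\mathcal P$.
>
> (b) If $Z$ satisfies (S2) and $ZF^{-1}$ satisfies (S1), then $F\in\mathcal P$. Consequently, SDI weights are unique and continuous.
>
> (c) If $Z$ has margin $\kappa$, $\det F>0$, and $\|F\|\le L$ with $L\ge2$, then
> $$\operatorname{dist}(F,\mathcal P^+)\le C(d,\kappa)\,\Phi(\det F)/\omega(L).$$

*Proof.* (a) Let $B=F^{-1}$. For each sign vector $u$,
$$r_u:=|Bu|_2/\sqrt d\le N(Bu)\le1.$$
Averaging over $u$ and applying the AM–GM inequality gives
$$|\det B|^{2/d}\le|B|_F^2/d=\operatorname{avg}_u r_u^2\le1.\tag{2}$$
If $|\det B|=1$, then $B$ is orthogonal, and (S2) makes every $Bu$ a sign vector. Each row of $B$ then has both $\ell_1$ and $\ell_2$ norm one, so $B\in\mathcal P$. The converse is clear.

(b) Applying (a) to $(Z,F)$ and to $(ZF^{-1},F^{-1})$ gives $|\det F|=1$, so $F\in\mathcal P$. Hence any positive weights satisfying (S1) at $s$ equal $w(s)$. Moreover, (S1) gives $|\partial_jf|\le w_j\le\sqrt d\,|\partial_jf|$ and is preserved under limits. If $s_n\to s$, then $w(s_n)$ is therefore bounded and has $w(s)$ as its only limit point.

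(c) Put $t=\det F-1$. We first show that $\operatorname{dist}(F,\mathcal P^+)\le Ct$.

By (2), $\operatorname{avg}_u r_u^2\ge1/(1+t)\ge1-t$, so $1-r_u\le2^dt$ for every $u$. The margin gives $\operatorname{osc}(Bu)\le2^dt/\kappa$. Thus each $Bu$ is within $Ct$ of a sign vector.

Each column of $B$ has the form $(Bu-Bu')/2$, so $B$ is within $Ct$ of an integer matrix $P$. For $t\le t_0(d,\kappa)$, integrality forces $\det P=1$ and $Pu\in\{\pm1\}^d$ for all $u$. The rows of $P$ then have $\ell_1$ norm one, so $P\in\mathcal P^+$ and $|F-P^{-1}|_F\le Ct$.

For $t>t_0$, note that all singular values of $B$ are at most $\sqrt d$ by (2). Hence $|F|_F\le C\det F$, and the claim follows again.

Finally, if $\det F\le L$, concavity gives $t\le L\,\Phi(\det F)/\Phi(L)$. If $\det F>L$, use $\operatorname{dist}(F,\mathcal P^+)\le CL$ and $\Phi(\det F)\ge\Phi(L)$. ∎

> **Lemma A.2.** If $h\in\mathcal H_L$, then $\|F_h\|\le L$. Conversely, if $\|F_h\|\le\Lambda$ everywhere, the encoder has Lipschitz constant at most $\max\{4\sqrt d\,\Lambda,\ C_f\operatorname{diam}h(\mathcal S)\}\le C_f'\Lambda$.

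*Proof.* Differentiating the Lipschitz inequality gives $|F_hv|\le L|Zv|\le L|v|$.

For the converse, suppose $s$ and $s'$ are closer than a threshold depending only on $f$. Then
$$|h(s)-h(s')|\le2\Lambda|W(s)(s-s')|\le2\sqrt d\,\Lambda|Df(s)(s-s')|\le4\sqrt d\,\Lambda|f(s)-f(s')|.$$
For all other pairs, $|f(s)-f(s')|$ is bounded below by compactness. Finally, $\operatorname{diam}h(\mathcal S)\le\Lambda\max\|W\|$. ∎

We use two results on a bounded connected Lipschitz domain $U$, with constants depending only on $U$.

- **Rigidity** [5, Theorem 3.1]. For $v\in W^{1,2}(U;\mathbb R^d)$, some $R\in SO(d)$ satisfies $\int|Dv-R|_F^2\le C\int\operatorname{dist}^2(Dv,SO(d))$.
- **Truncation** [5, Proposition A.1]. For $u\in W^{1,1}(U;\mathbb R^d)$ and $t>0$, there is a Lipschitz $v$ with $|Dv|_F\le Ct$ and $\int|Du-Dv|_F\le C\int_{\{|Du|_F>t\}}|Du|_F$.

The next lemma is a routine consequence.

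> **Lemma A.3.** For $u\in W^{1,1}(U;\mathbb R^d)$, there are $Q\in\mathcal P^+$ and $b\in\mathbb R^d$ with
> $$\int_U|u(y)-Qy-b|\,dy\le C_U\int_U\operatorname{dist}(Du,\mathcal P^+).$$

*Proof.* Call the integral on the right $E$. Truncate at $t=2\sqrt d$. Where $|Du|_F>t$, we have $|Du|_F\le2\operatorname{dist}(Du,\mathcal P^+)$, so $\int|Du-Dv|_F\le CE$.

Since $Dv$ is bounded, both $\operatorname{dist}(Dv,\mathcal P^+)$ and its square have integral at most $CE$. Rigidity gives $R$ with $\int|Dv-R|_F^2\le CE$. It follows that $\operatorname{dist}^2(R,\mathcal P^+)\le CE$, so $\int|Dv-Q|_F^2\le CE$ for some $Q\in\mathcal P^+$.

Every matrix $A$ satisfies
$$|A-Q|_F\le\operatorname{dist}(A,\mathcal P^+)+2|A-Q|_F^2,$$
because $Q$ is a nearest point when $|A-Q|_F\le1/2$. Hence $\int|Du-Q|_F\le CE$. Poincaré's inequality finishes the proof. ∎

## Appendix B: Proof of Theorem 1

We first show how to change a gradient on most of a domain by opening thin layers. A *chain* is a list of matrices $A_0,\dots,A_n$ in which consecutive members differ in at most one column.

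> **Lemma B.1.** Fix a chain, a bounded open set $U$, $\theta\in(0,1)$ and $\tau>0$. There is $\varphi\in C_c^\infty(U;\mathbb R^d)$ with $|\varphi|\le\tau$ such that:
>
> 1. $A_n+D\varphi=A_0$ on an open set of volume at least $(1-\theta)\operatorname{vol}U$.
> 2. At every point, $A_n+D\varphi$ is within $\tau$ of a matrix
> $$A_{k-1}+t(A_k-A_{k-1}),\qquad 1\le k\le n,\quad 0\le t\le2n/\theta.\tag{3}$$

*Proof.* First let $n=1$ and $A_1-A_0=ae_j^\top$. Choose a smooth $1$-periodic function $b$ with mean one and $0\le b\le2/\theta$ that vanishes on an interval of length $1-2\theta/3$. Let $\beta$ be periodic with $\beta'=b-1$. Choose $\chi\in C_c^\infty(U;[0,1])$ equal to one on an open set of nearly full volume.

For $\varphi=r\chi\,\beta(s_j/r)\,a$, we have
$$A_1+D\varphi=A_0+\big(1-\chi+\chi b(s_j/r)\big)ae_j^\top+r\beta(s_j/r)\,a\nabla\chi^\top.$$
Both claims hold for small $r$.

For general $n$, apply this with $\theta/n$ and $\tau/n$ to $(A_{n-1},A_n)$. Then apply it to $(A_{n-2},A_{n-1})$ inside the open set where the gradient equals $A_{n-1}$, and continue. ∎

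> **Lemma B.2.** Let $K\subset GL^+$ be compact. There are a compact set $K'$ with $K\subset K'\subset GL^+$ and constants $\lambda,C>1$, depending only on $K$ and $\alpha$, with the following property.
>
> Let $h:\mathcal S\to\mathbb R^d$ be a smooth orientation-preserving embedding, and let $U\subset\operatorname{int}\mathcal S$ be open. In each case below there is a smooth embedding $h'$, arbitrarily close to $h$ uniformly, that equals $h$ outside a compact subset of $U$.
>
> (a) Suppose $Dh\in K$ on $U$, and let $\theta\in(0,1)$. Then $Dh'\in K'\mathcal D$ on $U$, and $Dh'\in\mathcal D$ on an open subset of volume at least $(1-\theta)\operatorname{vol}U$.
>
> (b) Let $W:\mathcal S\to\mathcal D$ be continuous. Suppose $F_h\in\lambda K\cup\{\mu I:1<\mu\le\lambda\}$ on $U$, and let $\Lambda\ge C$. Then $\|F_{h'}^{-1}\|\le1$ and $\|F_{h'}\|\le\Lambda$ on $U$, and
> $$\int_U\Phi(\det F_{h'})\le C\,\omega(\Lambda)\operatorname{vol}U.$$

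*Proof.* **Step 1: constant matrices.** Let $\mathcal N_r$ be the set of matrices $M$ such that each column of $M-I$ has $\ell_1$ norm less than $r$. The closure of $\mathcal N_{1/2}$ lies in $GL^+$.

The sets of $k$-fold products from $\mathcal N_{1/4}$ are open and increasing, and they exhaust the connected group $GL^+$. So there is one $k$ such that every $G\in K$ equals $E_1\cdots E_k$ with all $E_i\in\mathcal N_{1/4}$.

Put $c_0=2^{-k}$. We build a chain from $c_0I$ to $G$. To pass from $A=c_0(2E_1)\cdots(2E_{i-1})$ to $A(2E_i)$, replace the columns of $I$ by those of $2E_i$, one at a time. In (3), the column being replaced is
$$(1+t)e_j+2t(E_i-I)e_j.$$
Every matrix in (3) therefore has the form $AMD$ with $M\in\mathcal N_{1/2}$. Here $D$ is diagonal, with one entry equal to $1+t$ and the others in $\{1,2\}$.

The products $AM$ lie in a compact subset of $GL^+$. Let $K'\subset GL^+$ be a compact neighborhood of this subset and of $K$. Since $D\ge I$, a small additive error can be absorbed into the factor $AM$. Lemma B.1 thus gives, on any bounded open set, an arbitrarily small $\varphi$ with
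$$G+D\varphi=M'D,\qquad M'\in K',\quad D\in\mathcal D,\quad D\ge I,\quad\det D\le C/\theta.\tag{4}$$
Moreover, $G+D\varphi=c_0I$ on an open set of relative volume at least $1-\theta$.

Choose $\lambda$ so that $\lambda c_0\ge2$ and $\|(\lambda M')^{-1}\|\le1/2$ for all $M'\in K'$.

**Step 2: making $h$ affine on cubes.** Choose a finite union $U_0\subset U$ of closed grid cubes, of relative volume at least $1-\theta$. Subdivide it into cubes of side $r$. On a cube with center $s_0$, replace $h$ by
$$h+\chi\big((s-s_0)/r\big)(T-h).$$
Here $T$ is the affine Taylor polynomial of $h$ at $s_0$, and the fixed cutoff $\chi$ equals one on an inner open cube of relative volume $1-\theta$. This changes $h$ by $O(r)$ in $C^1$.

For (a), add the perturbation (4) with $G=Dh(s_0)$ on each inner cube. For small $r$, this proves the gradient claims with exceptional fraction $3\theta$. Replace $\theta$ by $\theta/3$.

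**Step 3: case (b).** We have $\|F_h^{-1}\|<1$ on $U$. Before choosing $r$, fix $\eta\in(0,1/2]$ such that
$$\|F_h^{-1}\|\le(1+2\eta)^{-1}\ \text{ on }U_0,\qquad(1+2\eta)^d<1+\theta.$$
Let $G=F_h(s_0)$. If $G\in\lambda K$, use $\lambda$ times (4) to reach the scalar matrix $\lambda c_0I$ on most of the domain. Otherwise $G$ is already scalar.

In both cases we have reached $\mu I$ with $1+2\eta\le\mu\le\lambda$. On that open set, apply Lemma B.1 to the chain from $(1+2\eta)I$ to $\mu I$ that changes one diagonal entry at a time. Its matrices (3) are diagonal with entries at least $1+2\eta$. At most one entry exceeds $\lambda$, and that entry is at most $C/\theta$.

With small tolerances, the total perturbation $\varphi$ satisfies
$$\|(G+D\varphi)^{-1}\|\le\frac1{1+\eta},\qquad\|G+D\varphi\|\le\frac C\theta,\qquad0<\det(G+D\varphi)\le\frac C\theta.$$
Also, $G+D\varphi=(1+2\eta)I$ outside a fraction $2\theta$ of the domain.

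Carry out this construction on the image of the inner cube under $W(s_0)$, and add $\varphi(W(s_0)s)$ to the map. On the inner cube,
$$F_{h'}=(G+D\varphi)\,W(s_0)W(s)^{-1}.$$
As $r\to0$, the factor $W(s_0)W(s)^{-1}$ tends uniformly to $I$, and the errors from Step 2 vanish.

For small $r$ we therefore have $\|F_{h'}^{-1}\|\le1$ on $U$. Both $\|F_{h'}\|$ and $\det F_{h'}$ are at most $C_1/\theta$, where $C_1\ge1$ depends only on $K$. Outside a fraction $4\theta$ of $U$, we have $\det F_{h'}\le1+\theta$.

For $\Lambda\ge2C_1$, take $\theta=C_1/\Lambda$. The integral is then at most $(\theta+4\theta\Phi(\Lambda))\operatorname{vol}U\le C\omega(\Lambda)\operatorname{vol}U$.

**Step 4: injectivity.** In both cases $\det Dh'>0$, and $h'=h$ near $\partial\mathcal S$. By the Brouwer degree, each point outside $h(\partial\mathcal S)$ has equally many preimages under $h'$ and $h$. No interior point maps into $h(\partial\mathcal S)$, since openness of $h'$ would then give a preimage to a point outside $h(\mathcal S)$. So $h'$ is an embedding. ∎

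**Proof of Theorem 1.** (a) Apply Lemma B.2(b) with $K=F_H(\mathcal S)$, $h=\lambda H$ and $U=\operatorname{int}\mathcal S$. It gives feasible maps arbitrarily close to $\lambda H$ with $\Delta\le C\omega(\Lambda)$. Since $\alpha<1$, we have $\omega(\Lambda)\to0$ as $\Lambda\to\infty$.

(b) By (a), (1) and Lemma A.1(a), a map $h$ is a maximizer exactly when $F_h\in\mathcal P$ everywhere. By continuity, $F_h$ is then a constant $Q$, so $D(Q^{-1}h)=W$. On a cube, a map with diagonal Jacobian is coordinatewise. Thus the weights are separable and $h=Q\rho+b$. Conversely, for separable weights these maps have $F_h=Q$.

(c) Fix $s$, and call row $i$ *active* at a sign vector $u$ if $z_i\cdot u=1$. By (S1), the polytope $\{N\le1\}$ contains $u$ and lies in the Euclidean ball of radius $\sqrt d$. So $u$ is a vertex, and its active rows span $\mathbb R^d$.

Let $u$ be uniformly random. Since $|z_i|_1\le1$, a row with $k\ge1$ nonzero entries is active with probability at most $2^{-k}$.

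Suppose no row equals $\pm e_j$, and let $a$ rows have a nonzero $j$th entry. Each of these is active with probability at most $1/4$. At least one of them, and at least $d$ rows in total, are always active. Hence
$$a/4\ge1,\qquad a/4+(m-a)/2\ge d,$$
which gives $m\ge2d+2$.

Now let $m\le2d+1$ and fix $j$. The sets $E_i^\pm=\{\nabla f_i=\pm w_je_j\}$ cover $\mathcal S$, and $w_j=\max_i|\partial_jf_i|$ is Lipschitz. A Lipschitz function has zero gradient almost everywhere on its zero set. So for $k\ne j$, almost everywhere on $E_i^\pm$,
$$\partial_kw_j=\pm\partial_k\partial_jf_i=\pm\partial_j(\partial_kf_i)=0.$$
Thus the weights are separable. Section 5 gives the example with $m=2d+2$. ∎

## Appendix C: Proof of Theorem 2

Use the coordinates $y=\rho(s)$. They range over a box and have a density bounded above and away from zero. In these coordinates, the derivative of $h$ is $F_h$.

**Upper bound.** After reflecting one output coordinate if necessary, $\det F_h>0$ everywhere. Lemmas A.2 and A.1(c), together with (1), give
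$$\int\operatorname{dist}(F_h,\mathcal P^+)\,dy\le C\varepsilon/\omega(L).$$
Lemma A.3 yields the claim.

**Lower bound.** Let the box have center $y^0$ and half-sides at least $4r$. For small constants $c_1,c_2>0$, set
$$\Lambda=c_1L,\qquad\ell=c_2\varepsilon/\Phi(L)\le2r,\qquad a=\Lambda\ell/2.$$
Choose a smooth $\varphi$ with $0\le\varphi'\le\Lambda$ that rises by $a$ over the interval of length $\ell$ centered at $y_1^0+y_2^0$, and is constant on either side.

Put $h=y+\varphi(y_1+y_2)e_1$, which is an embedding. The first row of $F_h^{-1}$ is
$$(1+\varphi')^{-1}(1,-\varphi',0,\dots,0),$$
and the other rows are those of $I$. So $h$ is feasible.

Since $\|F_h\|\le1+2\Lambda$, Lemma A.2 gives $h\in\mathcal H_L$ for small $c_1$ and large $L$. The determinant is at most $1+\Lambda\le L$, and it equals one outside a slab of volume $O(\ell)$. Thus $\Delta(h)\le C\ell\,\Phi(L)\le\varepsilon$ for small $c_2$.

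It remains to compare $h_1$ with an arbitrary function $R(y_k)$. For $k=1$, consider the points with
$$|y_1-y_1^0|\le r,\qquad 2r\le y_2-y_2^0\le4r.$$
Pair each with its reflection in the hyperplane $y_2=y_2^0$. The values of $h_1$ at paired points differ by at least $a$, while those of $R(y_1)$ agree.

For $k\ne1$, exchange the roles of $y_1$ and $y_2$. In either case,
$$\mathbb E|h_1-R(y_k)|\ge ca=c'\varepsilon/\omega(L).\qquad∎$$

## Appendix D: Proofs of Theorem 3 and Corollary 4

The first lemma builds the connected set. The second turns arbitrary weights into a mixture.

> **Lemma D.1.** Let $H:\mathcal S\to\mathbb R^d$ be measurable and $\delta>0$. There are a smooth orientation-preserving embedding $h_0:\mathcal S\to\mathbb R^d$ and a connected open set $\Omega$ with smooth boundary such that $\overline\Omega\subset\operatorname{int}\mathcal S$, $Dh_0\in\mathcal D$ near $\overline\Omega$, and
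> $$\mathbb P\big(s\in\Omega,\ |h_0(s)-H(s)|\le\delta\big)\ge1-\delta.$$

*Proof.* **Step 1: one slide.** Let $O$ be a connected open set containing finitely many points $x^i$. Fix $j\ne k$, a number $a$, and a level $t$ different from every $x_k^i$.

We construct an orientation-preserving diffeomorphism $T$ of $\mathbb R^d$ with
$$T(x^i)=x^i+a\,\mathbf 1\{x_k^i>t\}\,e_j,$$
such that $DT\in\mathcal D$ on a connected open subset of $O$ containing all the $x^i$. We call $T$ a $(j,k)$-slide.

Join the points by polygonal paths in $O$ that meet $\{s_k=t\}$ finitely often, each time in the interior of a segment parallel to $e_k$. Choose $\ell>0$ so small that:

- the slab $t\le s_k\le t+\ell$ contains no $x^i$;
- the paths meet the slab only in segments parallel to $e_k$ that cross it;
- the $2\ell$-neighborhoods of these crossings lie in $O$.

Let $\psi$ be smooth and $1$-periodic, equal to $0$ near $0$ and to $1$ near $1/2$. Let $\beta$ be smooth, nondecreasing and zero on $(-\infty,0]$. Require that $\beta$ rises by one on each interval $(i+\frac18,i+\frac38)$, $i=0,\dots,n-1$, and has zero derivative elsewhere. Define
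$$u(\xi,\zeta)=\frac an\Big[\psi(\xi)\beta(\zeta)+(1-\psi(\xi))\beta(\zeta-\tfrac12)\Big],\qquad T(s)=s+u\Big(\frac{s_j}\ell,\frac{n(s_k-t)}\ell\Big)e_j.$$
Then $T$ is the identity below the slab and translation by $ae_j$ above it. Since $|\beta(\zeta)-\beta(\zeta-\frac12)|\le1$, we have $|\partial_jT_j-1|\le|a|\max|\psi'|/(n\ell)$. For large $n$ this is at most $1/2$, so $T$ is an orientation-preserving diffeomorphism.

We have $DT\in\mathcal D$ wherever $\partial_\zeta u=0$. For all integers $i$, this holds near each of the following sets:

- the lines $\zeta=i/2$;
- the segments $\xi\in\mathbb Z$, $\zeta\in[i,i+\frac12]$;
- the segments $\xi\in\mathbb Z+\frac12$, $\zeta\in[i+\frac12,i+1]$.

Replace each crossing of the slab by a zigzag along these sets, with the same endpoints and within distance $\ell$ of the crossing. The new paths lie in $O$, and $DT\in\mathcal D$ near them. This gives the required connected set.

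**Step 2: moving finitely many points.** Let $x^i\in\operatorname{int}\mathcal S$ be distinct, and let the targets $y^i$ have distinct second coordinates. By composing $(j,k)$-slides, we can add to the $j$th coordinates of the points any function of their $k$th coordinates.

First use $(1,k)$-slides to add a generic linear combination of the other coordinates to the first. The first coordinates are now distinct. Next use $(j,1)$-slides to give coordinates $2,\dots,d$ their target values. Finally, use $(1,2)$-slides to set the first coordinates.

Start with $O=\operatorname{int}\mathcal S$, and apply each slide to the image of the preceding connected set. The composition $T$ satisfies $T(x^i)=y^i$. Pulling back the last connected set gives a connected open set $O_*\subset\operatorname{int}\mathcal S$ that contains all the $x^i$ and on which $DT\in\mathcal D$.

**Step 3: concentrating the probability.** Grid step functions are dense in probability. So we may choose a grid of cubes with centers $x^i$, and targets $y^i$ as above, such that $|H-y^i|\le\delta/2$ on the $i$th cube, apart from a set of total probability $\delta/2$. Choose smaller concentric closed cubes of total probability at least $1-\delta/2$.

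There is a smooth coordinatewise increasing diffeomorphism $R$ of $\mathcal S$ that squeezes each smaller cube as close to its center as we wish. Choose it so that the $i$th one maps into $O_*\cap\{|T-y^i|<\delta/2\}$.

Put $h_0=T\circ R$. The connected open set $R^{-1}(O_*)$ contains the smaller cubes, and $Dh_0\in\mathcal D$ on it. Take $\Omega$ to be a connected, smoothly bounded, relatively compact open subset that contains those cubes. ∎

> **Lemma D.2.** Let $w$ be smooth and positive on $\mathcal S$, and let $\gamma\in(0,1)$. There is a smooth embedding $f$ with $m=d+d\cdot912^d$ features whose rows $z_i=W^{-1}\nabla f_i$ have the following property at every point.
>
> (R) All rows satisfy $|z_i|_1\le1$. For each sign vector $u$ and each $j$, some row satisfies $u\cdot z_i=1$ and $|z_{ij}|\ge1-\gamma$.
>
> Property (R) with $\gamma=1/(4d)$ implies SDI with margin $1/(4d)$.

*Proof.* **Local solutions.** Extend $w$ to a smooth positive function on $\mathbb R^d$ that is constant outside a compact set. Fix $u$ and $j$. The set
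$$\mathcal T=\{z:\ u\cdot z=1,\ \ u_kz_k>0\text{ for all }k,\ \ |z_j|>1-\gamma\}$$
is nonempty and open in the hyperplane $u\cdot z=1$. Its elements have $\ell_1$ norm one.

The vector field $X=W^{-1}u$ never vanishes, so it is a coordinate field in suitable local coordinates. The equation $X\cdot\nabla\varphi=1$ therefore has local smooth solutions with any compatible gradient at a given point. In particular, every point has a neighborhood carrying a solution with $W^{-1}\nabla\varphi\in\mathcal T$.

Write $B(s_0,r)=\{s:|W(s_0)(s-s_0)|<r\}$. By compactness, we can choose $r$ so small that such a solution exists on $B(s_0,25r)$ for every $s_0\in\mathcal S$, $u$ and $j$. We also require each weight to vary by a factor of at most two over distances up to $100r/\min w$.

**Cutting off.** Normalize $\varphi(s_0)=0$, so that $|\varphi|\le2r$ on $B(s_0,r)$. Choose a smooth $q:\mathbb R\to[2r,8r]$ with $0\le q'\le1$ and $q(t)=t+5r$ for $|t|\le2r$.

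Choose a smooth $\psi\ge0$, compactly supported in $B(s_0,25r)$, with $\psi=10r$ on $B(s_0,r)$ and $|W^{-1}\nabla\psi|_1\le1$. A mollified function of $|W(s_0)(s-s_0)|$ with slope at most $1/2$ will do.

Let $\zeta$ be smooth, with $|\zeta'|\le1$ and $\zeta(t)=|t|$ for $|t|\ge r$. Form the smoothed minimum
$$\tilde\varphi=\tfrac12\big[q(\varphi)+\psi-\zeta(q(\varphi)-\psi)\big].$$
Its gradient is a convex combination of $\nabla q(\varphi)$ and $\nabla\psi$, so $|W^{-1}\nabla\tilde\varphi|_1\le1$. It equals $\varphi+5r$ on $B(s_0,r)$. It equals $\psi$ wherever $\psi\le r$, so it extends smoothly by zero.

**Counting features.** Choose a maximal set of centers $s^k\in\mathcal S$ for which the boxes $B(s^k,r/3)$ are disjoint. Then the boxes $B(s^k,r)$ cover $\mathcal S$.

If $B(s^l,25r)$ meets $B(s^k,25r)$, then $B(s^l,r/3)\subset B(s^k,76r)$. Also, the volume of $B(s^l,r/3)$ is at least that of $B(s^k,r/6)$. So there are at most $456^d$ such indices $l$, including $k$. Greedy coloring divides the large boxes into $456^d$ families of disjoint boxes.

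For each family and each pair $(u,j)$, sum the corresponding functions $\tilde\varphi$ to form one feature. These features satisfy (R). Append the $d$ features $(\min w)s_k$ to make $f$ an embedding.

**The margin.** Property (R) gives $N(v)\le|v|$. Given $v$, choose $u$ with $u_kv_k\ge0$ for all $k$, and $j$ with $|v_j|=|v|$. The corresponding row has $\ell_1$ norm one and signs compatible with $u$, so
$$N(v)\ge\sum_k|z_{ik}||v_k|\ge|v|-\gamma\operatorname{osc}(v).$$
On the other hand,
$$\frac{|v|_2^2}d\le|v|^2-\frac{|v|\operatorname{osc}(v)}d\le\Big(|v|-\frac{\operatorname{osc}(v)}{2d}\Big)^2.$$
With $\gamma=1/(4d)$, these two bounds give margin $1/(4d)$. ∎

**Proof of Theorem 3.** Take $h_0$ and $\Omega$ from Lemma D.1 with $\delta/2$. We choose a small $\theta>0$ at the end. All constants $C$ below are independent of $\theta$.

**Step 1: the weights.** Apply Lemma B.2(a) to $h_0$, with $K_0=Dh_0(\mathcal S)$ and $U=\operatorname{int}\mathcal S\setminus\overline\Omega$. We obtain an embedding $\tilde h$ such that:

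- $\tilde h=h_0$ near $\overline\Omega$;
- $D\tilde h\in K_0'\mathcal D$ on $\mathcal S$;
- $D\tilde h\in\mathcal D$ on an open set $O$, with $\overline\Omega\subset O\subset\operatorname{int}\mathcal S$ and $\operatorname{vol}O\ge1-\theta$.

Let $K_1$ consist of the matrices of $K_0'$ with their columns scaled to unit Euclidean length. This is a compact subset of $GL^+$ that **does not depend on $\theta$**. Let $\lambda$ be its constant from Lemma B.2.

Choose a smooth $\mu:\mathcal S\to[1,\lambda]$ that equals $\lambda$ outside $O$. Require $\mu=1$ on a compact subset of $O$ that contains $\overline\Omega$ and has volume at least $1-2\theta$. Define
$$w_j=|\partial_j\tilde h|_2/\mu.$$
Then $F_{\tilde h}=\mu I$ on $O$, and $F_{\tilde h}\in\lambda K_1$ outside $O$. On $\Omega$ we have $W=Dh_0$.

Let $f$ be the mixture from Lemma D.2 for these weights, with $\gamma=1/(4d)$. Its margin, its number of features and the bounds on $\nu$ depend only on $d$.

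**Step 2: a cheap competitor for every large budget.** The set $U_1=\{\mu>1\}\cap\operatorname{int}\mathcal S$ has volume at most $2\theta$. On the rest of the interior, $F_{\tilde h}=I$.

Apply Lemma B.2(b) to $\tilde h$ on $U_1$, with $K=K_1$ and $\Lambda=L/(4\sqrt d)$. We obtain a feasible map $h^L$ with $|h^L-\tilde h|\le1$ and $\|F_{h^L}\|\le\Lambda$. Since $\omega(\Lambda)\le4\sqrt d\,\omega(L)$, it satisfies
$$\int_{\mathcal S}\Phi(\det F_{h^L})\le C\theta\,\omega(L).\tag{5}$$
The diameter of $h^L(\mathcal S)$ is bounded uniformly in $L$. Lemma A.2 therefore gives $h^L\in\mathcal H_L$ for all large $L$. By (1), every solution sequence satisfies
$$\Delta(h_n)\le(C\theta+o(1))\,\omega(L_n).$$

**Step 3: rigidity.** Reflect one output coordinate if necessary, so that $\det Dh_n>0$. Lemmas A.2 and A.1(c) give
$$\int_{\mathcal S}\operatorname{dist}(F_{h_n},\mathcal P^+)\le C\theta+o(1).$$
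For $s\in\Omega$, the derivative of $h_n\circ h_0^{-1}$ at $h_0(s)$ is exactly $F_{h_n}(s)$. Apply Lemma A.3 on the connected domain $h_0(\Omega)$, which was fixed before $\theta$. Changing variables back gives
$$\int_\Omega|h_n-Q_nh_0-b_n|\le C\theta+o(1).$$

Choose $\theta$ small enough. By Markov's inequality, for all large $n$,
$$\mathbb P\big(s\in\Omega,\ |h_n-Q_nh_0-b_n|>\delta/2\big)\le\delta/2.$$
Together with the choice of $h_0$ and $\Omega$, this proves the theorem. ∎

**Proof of Corollary 4.** Partition the coordinates into blocks of size two or three. For $j$ in a block $B$, let
$$H_j(s)=\sum_{k\in B}s_k\pmod1.$$
Each $H_j(s)$ is uniform on $[0,1]$ and independent of each single coordinate $s_k$.

Put $\delta'=\delta/12$. In each block, apply Lemma D.1 with $\delta'/(2d)$. Then carry out Steps 1 and 2 above in that block, keeping $\gamma=1/(4d)$ and $\Lambda=L/(4\sqrt d)$. Take products of the resulting mixtures, maps and domains.

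The feature count in Lemma D.2 does not depend on $\gamma$, so the product mixture has at most $m_0d$ features. It satisfies (R), and hence SDI with margin $1/(4d)$.

The product competitor has block diagonal $F$, so $\|F^{-1}\|\le1$ and $\|F\|\le\Lambda$ still hold. The identity
$$\Phi(xy)=\Phi(x)+\Phi(y)+\alpha\Phi(x)\Phi(y),$$
Fubini's theorem and $\theta\omega(L)\le1$ show that (5) also holds. A product of smooth bounded domains is a Lipschitz domain, so Step 3 applies. It gives the conclusion of Theorem 3 for $H$ and $\delta'$.

Now take independent samples $s,s'$. For large $n$, the $j$th coordinates of $h_n(s)-h_n(s')$ and $Q_n(H(s)-H(s'))$ have the same sign, with two exceptions:

- one of the two approximations fails, which has probability at most $2\delta'$;
- the two uniform values are within $2\delta'$, which has probability at most $4\delta'$.

Every coordinate of $Q_nH$ has zero Kendall correlation with every $s_k$. Each learned coordinate therefore has Kendall correlation at most $12\delta'=\delta$ in absolute value with every $s_k$. ∎
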